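# The Self-Correcting Eigenvector

Claude

*Autonomous unpublished manuscript*

## Abstract

The dispersion bias correction uses sample eigenvalues to repair the leading sample eigenvector, and it needs two observations. We ask whether the eigenvector can repair itself. Our model has i.i.d. betas, independent specific returns that are i.i.d. across $p$ securities, and fixed factor returns. For one observation and any closed class of laws with bounded variances, we find the exact limiting minimax variance of a fully invested portfolio. It is zero when specific returns are normal and betas are not. Given only bounds on the sizes of betas and noise, it is also zero for a Baire-generic pair of laws, although no rule can then tell which is which. For non-normal sub-Gaussian betas and infinitely divisible noise with all exponential moments, an explicit function of the eigenvector attains the optimal order $1/p$. This holds for any fixed number of observations and, under a spike condition, any serial correlation. With the same noise and bounded, nondegenerate exposures to $q$ factors, $q$ observations of full rank suffice, and fewer do not.

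## 1. Introduction

A minimum variance portfolio built from principal components carries market risk that its optimizer cannot see. Goldberg, Papanicolaou & Shkolnik (2022), hereafter GPS, traced this risk to excess dispersion in the leading sample eigenvector $h$. They removed it by moving $h$ along a geodesic toward the constant vector. The length of the move is read from the sample eigenvalues, since the nonleading ones measure the noise. Two observations supply one such eigenvalue, and GPS point out that two are enough.

This article asks whether the eigenvalues, and the second observation, are needed. There is good reason to expect so. Each entry of $h$ is a beta plus noise. A sum does not reveal how its variance is split, and the split is what a shrinkage estimator must know.

That argument does rule out corrections along the geodesic, but it does not rule out all corrections. A portfolio can be neutral under every explanation of the data without choosing among them. We determine when such a portfolio exists, and we construct it.

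### 1.1. Our contributions

Our first result is a formula for the optimization bias that survives every correction based on one observation (Theorem 3.1). It applies to any closed class of laws with bounded variances. The bias can be removed unless the possible laws of the betas satisfy a certain linear relation.

The formula has an unexpected consequence. Suppose that only upper and lower bounds on the sizes of betas and noise are known. The two laws can then be exchanged without changing the data. For a generic pair of laws, one rule nevertheless hedges the market under both readings (Theorem 3.3).

Our second construction is explicit and has no tuning parameter. Under exponential moment and spike conditions, its market exposure is a ratio of integers, up to an error of order $p^{-1/2}$. The ratio is the share of the complex zeros of a moment generating function, in a disc, that belong to the noise (Theorem 4.2). Infinitely divisible noise has no zeros, while nonconstant bounded betas always have some. The method extends to $q$ factors and $q$ observations (Theorem 4.5).

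### 1.2. Related literature

Shkolnik (2022) and Goldberg & Kercheval (2023) identify the GPS correction as a James–Stein estimator. Gurdogan & Kercheval (2022) add shrinkage targets, and Seong, Hong & Jung (2026) treat proportional dimensions. The closest result is that of Gurdogan & Shkolnik (2024), who remove the optimization bias for $q$ factors and leave its rate open. All these corrections measure the noise with the nonleading eigenvalues, so they need more than $q$ observations. Our distributional assumptions are stronger than theirs. In return we dispense with those eigenvalues. Zhong, Su & Fan (2022) also transform eigenvector entries nonlinearly, in a proportional regime and for a different loss.

Non-normality has long been known to identify regressions with errors in variables. See Geary (1942), Reiersøl (1950), Lewbel (1997) and Ben-Moshe (2021), and see Mackey, Syrgkanis & Zadik (2018) for a similar Gaussian barrier. Corollary 3.2 is in this tradition. Schwarz & Van Bellegem (2010), Delaigle & Hall (2016) and Gassiat, Le Corff & Lehéricy (2022) give conditions under which unknown noise can be separated from a signal. Our results do not require that separation.

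Several tools are borrowed. Duality for minimax linear functionals goes back at least to Donoho & Liu (1991). Our category argument follows the proof by Parthasarathy, Rao & Varadhan (1962) that indecomposable laws are generic. Using zeros of a transform to isolate a convolution factor is an old device (e.g., Lane & Bates 1987). The counterexample in Proposition 4.4(b) is a standard quasi-infinitely divisible law (Lindner, Pan & Sato 2018).

## 2. Problem formulation

### 2.1. The optimization bias

Let $\mathrm e=(1,\dots,1)^\top\in\mathbb R^p$ and $z=\mathrm e/\sqrt p$, and write $\mu(x)=\mathrm e^\top x/p$. Future returns have covariance $\sigma^2\beta\beta^\top+\delta^2\mathbf I$ for fixed $\sigma,\delta>0$. A portfolio $w$ with $\mathrm e^\top w=1$ has out-of-sample variance

$$
\mathrm V^2=\sigma^2(w^\top\beta)^2+\delta^2|w|^2\ \ge\ \delta^2/p. \tag{1}
$$

For $b=\beta/|\beta|$, GPS define the optimization bias of a unit vector $g\ne\pm z$ by

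$$
\mathscr E(g)=\frac{\langle b,z\rangle-\langle b,g\rangle\langle g,z\rangle}{1-\langle g,z\rangle^2}.
$$

It is convenient to work with portfolios. A *rule* is a measurable map from the data to $\{w:\mathrm e^\top w=1\}$. Every rule defines an eigenvector estimate $g(w)$, the unit vector along $\mathrm e-w/|w|^2$. (If $w=\mathrm e/p$, take any unit vector orthogonal to $\mathrm e$.) Appendix B shows that

$$
\mathscr E(g(w))=\frac{\sqrt p}{|\beta|}\,w^\top\beta. \tag{2}
$$

It also shows that an optimizer given $g(w)$, and any leading eigenvalue of order $p$, returns $w$ up to a negligible term. So removing the optimization bias means driving $w^\top\beta$ to zero.

### 2.2. Model and assumptions

We observe the $p\times n$ matrix $\mathbf Y$ with rows

$$
Y^i=\beta_iX+Z^i\in\mathbb R^n .
$$

The number $n\ge1$ is fixed and $p\uparrow\infty$. The vector $X\neq0$ of factor returns is unknown and held fixed, so all statements are conditional on it.

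**Assumption 2.1.** *The pairs $(\beta_i,Z^i)$ are i.i.d. with finite second moments. Moreover, $\beta_i$ is independent of $Z^i$, $\mathrm E\beta_i=1$ and $\mathrm EZ^i=0$.*

This assumption is in force for all one-factor results. Write $d^2=\mathrm{Var}(\beta_i)$ and $\Gamma=\mathrm{Var}(Z^i)$. GPS allow deterministic betas and pairwise independent securities, but they require $\Gamma=\delta^2\mathbf I$. We allow serial correlation.

Let $h$ be the leading unit eigenvector of $\mathbf Y\mathbf Y^\top$. We normalize it as $y=h/\mu(h)$, with $y=\mathrm e$ if $\mu(h)=0$.

## 3. Irreducible bias

In this section $n=1$, so $h$ is the cross-section of returns up to scale. Write

$$
Y^i=X(1+\xi_i+\varepsilon_i),\qquad \xi_i=\beta_i-1\sim G,\qquad \varepsilon_i=Z^i/X\sim F .
$$

We call $(G,F)$ a *market*. The data depend on it only through the convolution $Q=G*F$.

Let $\mathscr P_K$ be the set of mean-zero laws with variance at most $K>0$. It is compact and metrizable in the weak topology. A *model class* is a closed set $\mathscr M\subseteq\mathscr P_K^2$. The markets in $\mathscr M$ that explain $Q$ form the set

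$$
\mathscr M_Q=\{(G,F)\in\mathscr M:G*F=Q\},
$$

which we assume is nonempty. With $\varphi$ denoting a characteristic function, define

$$
\rho(Q)=\max\Big\{\nu(\mathscr M_Q):\ \|\nu\|\le1,\ \int\varphi_G'(t)\varphi_F(t)\,\nu(dG,dF)=0\ \text{ for all }t\in\mathbb R\Big\}. \tag{3}
$$

Here $\nu$ ranges over real signed measures on $\mathscr M_Q$, and $\|\nu\|$ is the total variation norm. If $\varphi_Q$ has no real zeros, the constraint says that $\int\log\varphi_G\,d\nu=0$.

**Theorem 3.1.** *Let $n=1$ and let $\mathscr M$ be a model class.*

*(a) For every $p$, every $Q$ and every rule, $\sup_{\mathscr M_Q}\mathrm E\mathrm V^2\ge\sigma^2\rho(Q)^2$.*

*(b) There is one rule, which uses only $h$ and $\mathscr M$, such that for every $Q$,*

$$
\lim_{p\uparrow\infty}\ \sup_{\mathscr M_Q}\mathrm E\mathrm V^2=\sigma^2\rho(Q)^2 .
$$

All proofs are in Appendix A. We first evaluate $\rho$ for two familiar kinds of noise.

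**Corollary 3.2.** *(a) Suppose every $F$ in $\mathscr M$ is normal. If $Q$ is not normal, then $\rho(Q)=0$. If $Q$ is normal and nondegenerate, then*

$$
\rho(Q)=\frac{\kappa_+-\kappa_-}{\kappa_++\kappa_-},
$$

*where $\kappa_+>0$ and $\kappa_-$ are the largest and smallest values of $\mathrm{Var}(G)/\mathrm{Var}(Q)$ on $\mathscr M_Q$.*

*(b) Suppose every $F$ in $\mathscr M$ is symmetric. Then $\rho(G*F)=0$ for every $(G,F)\in\mathscr M$ in which $G$ has a finite, nonzero third moment.*

Thus, with normal noise of unknown variance, the second observation is indispensable only when the betas are also normal. Nonconstant positive betas never are.

We now drop all assumptions on the shape of the noise. Call $(G,F)\in\mathscr P_K^2$ *rigid* if two conditions hold.

1. The only factorizations of $G*F$ into two nondegenerate members of $\mathscr P_K$ are $(G,F)$ and $(F,G)$.
2. The functions $\varphi_G'\varphi_F$ and $\varphi_G\varphi_F'$ are linearly independent over $\mathbb R$.

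**Theorem 3.3.** *The rigid markets form a dense $G_\delta$ subset of $\mathscr P_K^2$. For $n=1$ and each $\eta>0$, there is a rule using only $h$, $K$ and $\eta$ such that $\mathrm E\mathrm V^2\to0$ in every rigid market with $\mathrm E|\xi|\ge\eta$ and $\mathrm E|\varepsilon|\ge\eta$.*

**Remark 3.4.** The markets $(G,F)$ and $(F,G)$ generate the same data, and the rule hedges both. The theorem gives no rate, and genericity is meant in the sense of Baire. Infinitely divisible noise is never rigid. It is the subject of the next section.

## 4. Bias correction

We return to arbitrary $n\ge1$. The empirical moment generating function of the eigenvector is

$$
\hat M(\zeta)=\frac1p\sum_{i=1}^pe^{\zeta y_i},\qquad\zeta\in\mathbb C .
$$

Let $N(r)$ be its number of zeros in $|\zeta|<r$, counted with multiplicity, and let $m(r)=\min_{|\zeta|=r}|\hat M(\zeta)|$. Let $\hat r$ be the smallest minimizer of $r+1/m(r)$ subject to $N(r)\ge1$. Define

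$$
v_i=\frac1{2\pi\mathrm i}\oint_{|\zeta|=\hat r}\frac{e^{\zeta y_i}}{p\,\hat M(\zeta)}\,d\zeta,\qquad w^\sharp=\frac{\mathrm e}p-\frac v{N(\hat r)},\qquad h^\sharp=g(w^\sharp). \tag{4}
$$

The vector $v$ is real by conjugation symmetry. Cauchy's theorem gives $\mathrm e^\top v=0$, and the argument principle gives $y^\top v=N(\hat r)$. Hence $w^\sharp$ is fully invested and orthogonal to $h$. If $\hat M$ has no zero, or if (4) gives $|w^\sharp|>1$, we use the fallback $w^\sharp=(1,0,\dots,0)^\top$. We take $p\ge2$.

**Assumption 4.1.** *The variables $\beta_i$ and $Z^i$ have all exponential moments. The largest eigenvalue of $\Omega=(1+d^2)XX^\top+\Gamma$ exceeds that of $\Gamma$.*

The spike condition holds whenever $X$ is not orthogonal to the leading eigenspace of $\Gamma$. In particular, it is automatic if $n=1$ or $\Gamma=\delta^2\mathbf I$.

By interlacing, the leading eigenvalue of $\Omega$ is simple. Its unit eigenvector $u$ has $u^\top X\ne0$, since otherwise that eigenvalue would equal $u^\top\Gamma u$. Put $a=u/(u^\top X)$ and $\varepsilon_i=a^\top Z^i$. Let $M_\beta$ and $M_\varepsilon$ be the moment generating functions of $\beta_i$ and $\varepsilon_i$, both of which are entire.

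**Theorem 4.2.** *Suppose Assumption 4.1 holds and $M_\beta M_\varepsilon$ has a zero. Let $N_\beta$ and $N_\varepsilon$ count the zeros of $M_\beta$ and $M_\varepsilon$ in $|\zeta|<\hat r$. Then*

$$
\beta^\top w^\sharp=\frac{N_\varepsilon}{N_\beta+N_\varepsilon}+R_p, \tag{5}
$$

*where the ratio is read as zero when undefined. Every moment of $\sqrt p\,|R_p|$ and of $p|w^\sharp|^2$ is bounded in $p$.*

**Corollary 4.3.** *Suppose Assumption 4.1 holds, $M_\beta$ has a zero, and $M_\varepsilon$ has none. Then $\mathscr E(h^\sharp)\to0$ almost surely, and for every $k\geq1$ the rule $w^\sharp$ satisfies*

$$
\sup_p\mathrm E\big[(p\,\mathscr E^2(h^\sharp))^k\big]<\infty,\qquad\sup_p\mathrm E\big[(p\mathrm V^2)^k\big]<\infty .
$$

*The conditions on zeros hold if $\beta_i$ is sub-Gaussian, nonconstant and not normal, and $Z^i$ is infinitely divisible.*

By (1), the order $1/p$ cannot be improved even if $\beta$ is known. The noise may be Gaussian with any serial covariance compatible with Assumption 4.1. It may also have jumps of unknown law.

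For $k=1$, the first bound is the one that GPS conjecture for their own estimator (Conjecture 1 in the March 2020 version). We obtain it for a different estimator, conditionally on $X$, and do not settle their conjecture.

The next result shows that neither the zero nor the exponential moments can simply be omitted. It also shows that the correction must leave the geodesic.

**Proposition 4.4.** *Let $n=1$.*

*(a) Suppose $G$ and $F$ have entire moment generating functions without zeros. For every $p$, every rule has $\mathrm E\mathrm V^2\ge\sigma^2/9$ in one of the markets $(G,G*F)$ and $(G*G,F)$.*

*(b) For every $r>0$ there are two markets with bounded, nonconstant betas and infinitely divisible noise with $\mathrm Ee^{r|\varepsilon|}<\infty$, such that for every $p$, every rule has $\mathrm E\mathrm V^2\ge\sigma^2/9$ in one of them.*

*(c) Let $(G,F)$ satisfy the hypotheses of Corollary 4.3, and let $H$ be a nondegenerate centered normal law. Then $(G*H,F)$ and $(G,H*F)$ also satisfy them. No estimator proportional to $h+tz$, with $t$ a function of the data, has optimization bias tending to zero in probability in both markets.*

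The two markets in (c) produce the same data and have different dispersions. So $h^\sharp$ removes the optimization bias where the dispersion bias itself is not identified.

Finally, consider $q$ factors. Let $Y^i=\mathbf X\beta_i+Z^i$, where $\beta_i\in\mathbb R^q$ and $\mathbf X$ is a fixed $n\times q$ matrix. The pairs $(\beta_i,Z^i)$ are i.i.d., $\beta_i$ is independent of $Z^i$, and $\mathrm EZ^i=0$. If $\mathbf B$ has rows $\beta_i^\top$, then $\mathrm V^2=|\mathbf B^\top w|^2+\delta^2|w|^2$.

**Theorem 4.5.** *Suppose $\beta_i$ is bounded with nonsingular covariance, and $Z^i$ is infinitely divisible with all exponential moments.*

*(a) There is one rule, which uses $\mathbf Y$ but not $q$ or either law, such that $\mathrm V^2=O_{\mathrm P}(1/p)$ whenever $\mathbf X$ has rank $q$.*

*(b) If $n<q$, no rule has $\mathrm V^2\to0$ in probability for all such laws.*

## 5. Numerical illustration

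The cost of discarding the eigenvalues can be computed in closed form in an example. Let $\beta_i=1\pm d$ with equal probability, and let $Z^i\sim N(0,\delta^2\mathbf I)$. Then $\varepsilon_i$ has variance $s^2=\delta^2/|X|^2$, and $M_\beta(\zeta)=e^\zeta\cosh(d\zeta)$. The first zeros are $\pm\mathrm i\omega$, where $\omega=\pi/(2d)$.

Take a circle enclosing just this pair, and replace $\hat M$ in (4) by its limit. The residues give

$$
p\,w_i=1-\frac{e^{\omega^2s^2/2}}d\,\sin\big(\omega(y_i-1)\big).
$$

The limiting GPS weights are linear, $p\,w_i=1-(y_i-1)/d^2$. Table 1 compares the specific risks.

| Portfolio | Limit of $p\lvert w\rvert^2$ | Value |
|---|---|---|
| Known betas | $1+1/d^2$ | 5.0 |
| Eigenvector and eigenvalues (GPS) | $1+(d^2+s^2)/d^4$ | 8.1 |
| Eigenvector alone | $1+\cosh(\omega^2s^2)/d^2$ | 15.0 |

**Table 1.** *Limiting formulas evaluated at the GPS calibration $d=0.5$, $\delta=0.5$, $\sigma=0.16$, $n=50$, with $|X|^2=n\sigma^2$. No simulation is involved.*

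At this calibration the cost in specific variance is less than a factor of two. It grows exponentially in $s^2/d^2$, however, and would be prohibitive for a single typical day. Our one-observation results describe what a large cross-section contains. They make no claim about performance in markets of realistic size.

## A. Proofs

### A.1. Proof of Theorem 3.1

Write $x=\xi+\varepsilon$. For bounded measurable $f$, let $T_f(G,F)=1+\mathrm E[\xi f(x)]$. Independence gives

$$
\mathrm E[\xi e^{\mathrm itx}]=-\mathrm i\,\varphi_G'(t)\varphi_F(t). \tag{6}
$$

The variance bound gives uniform integrability, so (6) is continuous in $(G,F)$. It is also Lipschitz in $t$, uniformly on $\mathscr P_K^2$.

List as $f_1=0,f_2,\dots$ all finite sums $\mathrm{Re}\sum_lc_le^{\mathrm it_lx}$ with $t_l\in\mathbb Q$ and $c_l\in\mathbb Q+\mathrm i\mathbb Q$. Put $\|f\|=\sum_l|c_l|(1+|t_l|)$. The closure of $\{T_{f_j}-1\}$ in $C(\mathscr M_Q)$ is a linear subspace. By (6), its annihilator consists of the measures satisfying the integral constraint in (3). The Hahn–Banach and Riesz theorems show that the maximum in (3) is attained and that

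$$
\rho(Q)=\inf_j\max_{\mathscr M_Q}|T_{f_j}|. \tag{7}
$$

*Part (a).* Let $\nu$ attain (3). The finite signed measure $A\mapsto\int\mathrm E[\xi\mathbf 1_A(x)]\,d\nu$ has zero Fourier transform. Hence $\int\mathrm E[\xi f(x)]\,d\nu=0$ for every bounded measurable $f$.

Fix a rule $w$ and a number $L$, and let $\mathscr A=\{|w|\le L\}$. Set

$$
f(x)=\sum_i\mathrm E[w_i\mathbf 1_{\mathscr A}\mid x_i=x].
$$

This function is bounded. Neither it nor $\mathrm P(\mathscr A)$ depends on the market in $\mathscr M_Q$, because the data have the same law in all of them. Since $(\xi_i,x_i)$ is independent of the other $x_j$, and $\mathrm e^\top w=1$,

$$
\mathrm E[w^\top\beta\,\mathbf 1_{\mathscr A}]=\mathrm P(\mathscr A)+\mathrm E[\xi f(x)].
$$

Integrating against $\nu$ gives $\sup_{\mathscr M_Q}\mathrm E|w^\top\beta|\ge\mathrm P(\mathscr A)\rho(Q)$. Now let $L\uparrow\infty$ and apply Jensen's inequality and (1).

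*Part (b).* Take $p\ge16$. Let $\hat x_i=y_i-1$, with empirical law $\hat Q$. Define

$$
D(Q,Q')=\int|\varphi_Q-\varphi_{Q'}|e^{-|t|}dt,\qquad
\mathscr M_p=\{(G,F)\in\mathscr M:D(G*F,\hat Q)<p^{-1/8}\}.
$$

Let $k_p$ be the largest $k$ with $\sum_{j\le k}(1+\|f_j\|)\le\log p$, so that $k_p\uparrow\infty$. For $j\le k_p$, define the fully invested portfolio

$$
w^j_i=\frac1p\big(1+f_j(\hat x_i)-\bar f_j\big),\qquad\bar f_j=\frac1p\sum_if_j(\hat x_i).
$$

The rule chooses the first $j\le k_p$ that minimizes $\sup_{\mathscr M_p}|T_{f_j}|$, with $j=1$ if $\mathscr M_p$ is empty. This choice is measurable, since the supremum may be taken over a fixed countable dense subset of $\mathscr M$. Also $|w|^2\le(1+2\log p)^2/p\to0$.

Below, $C$ depends only on $K$. Let $\bar x$ be the mean of the $x_i$. The event $|\bar x|>p^{-1/4}$ has probability at most $Cp^{-1/2}$. Off this event, $y_i=(1+x_i)/(1+\bar x)$ gives

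$$
|\hat x_i-x_i|\le2p^{-1/4}(1+|x_i|).
$$

Use Cauchy–Schwarz on the event, this bound off it, and the variance of an i.i.d. mean. For both $W=1$ and $W=\xi$, we get

$$
\mathrm E\Big|\frac1p\sum_iW_ie^{\mathrm it\hat x_i}-\mathrm E[We^{\mathrm itx}]\Big|\le C(1+|t|)p^{-1/4}.
$$

Since $\beta^\top w^j=1+\mu(\xi)(1-\bar f_j)+p^{-1}\sum_i\xi_if_j(\hat x_i)$, it follows that

$$
\mathrm ED(Q,\hat Q)\le Cp^{-1/4},\qquad\mathrm E\max_{j\le k_p}|\beta^\top w^j-T_{f_j}|\le Cp^{-1/4}\log p .
$$

Outside an event $\mathscr B$ of probability at most $Cp^{-1/8}\log p$, both random quantities are below $p^{-1/8}$. The true market then lies in $\mathscr M_p$, and

$$
|w^\top\beta|\le p^{-1/8}+\min_{j\le k_p}\ \sup\big\{|T_{f_j}(G,F)|:(G,F)\in\mathscr M,\ D(G*F,Q)\le2p^{-1/8}\big\}.
$$

The right side is deterministic. The compact sets in the supremum decrease to $\mathscr M_Q$. By continuity and (7), the right side has limit superior at most $\rho(Q)$.

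On $\mathscr B$, use $|w^\top\beta|\le1+(1+2\log p)\,p^{-1}\sum_i|\xi_i|$. The last average has mean at most $\sqrt K$ and variance at most $K/p$. Therefore

$$
\mathrm E[(w^\top\beta)^2\mathbf 1_{\mathscr B}]\le C(\log p)^2\big(\mathrm P(\mathscr B)+1/p\big)\to0 .
$$

All bounds are uniform on $\mathscr M_Q$. Together with (a), this proves (b). ∎

### A.2. Proof of Corollary 3.2

(a) If $F$ is normal with variance $\tau$, then $\varphi_G'\varphi_F=\varphi_Q'+\tau t\varphi_Q$. An admissible $\nu$ with $\nu(\mathscr M_Q)\neq0$ therefore gives $\varphi_Q'=-ct\varphi_Q$ for a constant $c$. So $Q$ is normal.

If $Q$ is normal, so is every $G$ in $\mathscr M_Q$. Then $\mathrm E[\xi\mid x]=\kappa x$ with $\kappa=\mathrm{Var}(G)/\mathrm{Var}(Q)$. Formula (7) becomes $\inf_c\max_\kappa|1-c\kappa|$, which has the stated value.

(b) For symmetric $F$, the function $\varphi_F'\varphi_F|\varphi_G|^2$ is real. Hence, throughout $\mathscr M_Q$,

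$$
\mathrm{Im}(\varphi_G'\varphi_F\overline{\varphi_Q})=\mathrm{Im}(\varphi_Q'\overline{\varphi_Q}).
$$

An admissible $\nu$ of nonzero mass forces the right side to vanish. Then $\varphi_Q$ has constant argument near zero, and so is real there. The same is then true of $\varphi_G$, which contradicts its nonzero third moment. ∎

### A.3. Proof of Theorem 3.3

The map $G\mapsto\mathrm E|\xi|$ is continuous on $\mathscr P_K$. Fix a metric on $\mathscr P_K^2$. Let $C_j$ be the set of $(G,F)$ for which some $(G',F')\in\mathscr P_K^2$ satisfies all of the following:

- $G'*F'=G*F$;
- both $G'$ and $F'$ have first absolute moment at least $1/j$;
- $(G',F')$ is at distance at least $1/j$ from both $(G,F)$ and $(F,G)$.

Compactness shows that $C_j$ is closed. The set where condition 2 fails is also closed, by continuity of (6) and compactness of the unit circle of coefficients. The rigid markets are the complement of the union of these sets, so they form a $G_\delta$.

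For density, consider finitely supported laws $G$ and $F$ with at least two atoms each. Require all their atoms together to be linearly independent over $\mathbb Q$. The centered translates of such pairs are dense in $\mathscr P_K^2$: contract a given pair slightly, discretize it, perturb the atoms, and recenter. We show that these pairs are rigid.

Let $\Lambda$ be the free abelian group generated by the atoms. Under convolution, the finitely supported signed measures on $\Lambda$ form a Laurent polynomial ring. This ring has unique factorization, and its units are the nonzero multiples of point masses. The laws $G$ and $F$ are linear forms with at least two terms, so they are irreducible.

Suppose $G'*F'=G*F$. Both factors are finitely supported. Choose an atom $c$ of $F'$, and translate $G'$ by $c$ and $F'$ by $-c$. Both translates are supported on $\Lambda$. If they are nondegenerate, they are nonunits, so they are translates of $G$ and $F$ in some order. Centering gives condition 1.

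For these pairs, $\xi+\varepsilon$ determines both summands. By (6), a relation $c_1\varphi_G'\varphi_F+c_2\varphi_G\varphi_F'=0$ says that $\mathrm E[c_1\xi+c_2\varepsilon\mid\xi+\varepsilon]=0$. Hence $c_1\xi+c_2\varepsilon=0$ almost surely, which forces $c_1=c_2=0$. This is condition 2.

Finally, apply Theorem 3.1 to the closed class

$$
\mathscr M=\{(G,F)\in\mathscr P_K^2:\mathrm E|\xi|\ge\eta,\ \mathrm E|\varepsilon|\ge\eta\}.
$$

At a rigid market, $\mathscr M_Q=\{(G,F),(F,G)\}$. Condition 2 leaves only $\nu=0$ in (3), so $\rho(Q)=0$. ∎

### A.4. Proofs of Theorem 4.2 and Corollary 4.3

**Lemma A.1.** *Let $(W_i,Y^i)$ be i.i.d., where $W_i$ has all moments and $Y^i\in\mathbb R^n$ has all exponential moments. For all $R>0$ and $k\ge2$,*

$$
\Big\|\sup_{s\in\mathbb C^n,\,|s|\le R}\Big|\frac1p\sum_iW_ie^{s^\top Y^i}-\mathrm E\big[W_1e^{s^\top Y^1}\big]\Big|\Big\|_{L^k}=O(p^{-1/2}).
$$

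*Proof.* The difference is entire in $s$. By Cauchy's formula, its supremum is at most $2^n$ times its mean modulus on the torus $|s_1|=\dots=|s_n|=2R$. At each point of the torus, the Marcinkiewicz–Zygmund inequality bounds its $L^k$ norm by $Cp^{-1/2}$, with $C$ uniform on the torus. Minkowski's inequality completes the proof. ∎

*Proof of Theorem 4.2.* If $\hat M$ has a zero, then $\hat r$ exists. Indeed, the cost $r+1/m(r)$ is continuous on the open set $\{m>0,\ N\ge1\}$ and diverges at its boundary and at infinity.

Let $M=M_\beta M_\varepsilon$. Choose $r_0$ so that $M$ has a zero in $|\zeta|<r_0$ and none on $|\zeta|=r_0$. Set

$$
L=r_0+\frac2{\min_{|\zeta|=r_0}|M|}.
$$

Let $\bar Y$ be the mean row of $\mathbf Y$. Define $\Delta$ as the sum of $|\mathbf Y^\top\mathbf Y/p-\Omega|$, $|\bar Y-X|$, and the suprema in Lemma A.1 for $W=1$ and $W=\beta$ with $R=2L(|a|+1)$. Then $\|\Delta\|_{L^k}=O(p^{-1/2})$ for every $k$. For any fixed $c>0$, the complement of $\mathscr A=\{\Delta\le c\}$ thus has probability $O(p^{-k})$ for every $k$. We take $c$ small and work on $\mathscr A$. All implied constants are deterministic.

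If $u_p$ is the leading eigenvector of $\mathbf Y^\top\mathbf Y$, then $y=\mathbf Ya_p$ with $a_p=u_p/(u_p^\top\bar Y)$. The leading eigenvalue of $\Omega$ is simple and $u^\top X\ne0$, so $|a_p-a|=O(\Delta)$. Moreover, $a^\top Y^i=\beta_i+\varepsilon_i$. Uniformly for $|\zeta|\le2L$, we obtain

$$
\hat M(\zeta)=M(\zeta)+O(\Delta),\qquad\frac1p\sum_i\beta_ie^{\zeta y_i}=M_\beta'(\zeta)M_\varepsilon(\zeta)+O(\Delta). \tag{8}
$$

By Rouché's theorem, $r_0$ is feasible, with cost at most $L$. Hence $\hat r\le L$ and $m(\hat r)\ge1/L$. For small $c$, we have $|M|\ge1/(2L)$ on $|\zeta|=\hat r$. A second use of Rouché's theorem gives $N(\hat r)=N_\beta+N_\varepsilon$. Dividing the two expressions in (8) gives

$$
\beta^\top v=\frac1{2\pi\mathrm i}\oint_{|\zeta|=\hat r}\frac{M_\beta'}{M_\beta}\,d\zeta+O(\Delta)=N_\beta+O(\Delta).
$$

At $\zeta=0$, (8) gives $\mu(\beta)=1+O(\Delta)$. Also, Cauchy–Schwarz in (4) yields

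$$
p|v|^2\le L^4\max_{-2L\le t\le2L}\hat M(t)=O(1).
$$

For large $p$, the fallback is therefore not used on $\mathscr A$. On that event, (5) holds with $R_p=O(\Delta)$, and $p|w^\sharp|^2=O(1)$.

We always have $|w^\sharp|\le1$ and $|R_p|\le1+|\beta|$. These bounds have moments of polynomial growth in $p$, so the complement of $\mathscr A$ contributes negligibly. ∎

*Proof of Corollary 4.3.* Here $N_\varepsilon=0$, so the bound for $\mathrm V^2$ follows from (1) and (5). On $\mathscr A$ we have $|\beta|/\sqrt p\ge\mu(\beta)\ge1/2$. Elsewhere, $|\mathscr E(h^\sharp)|\le\sqrt p$ by (2). This gives the bound for $\mathscr E$. Taking $k=2$ and applying the Borel–Cantelli lemma gives almost sure convergence.

If $\beta_i$ is sub-Gaussian, then $M_\beta$ has order at most two. If it also has no zeros, Hadamard's theorem makes it the exponential of a polynomial of degree at most two. Then $\beta_i$ is normal or constant.

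An infinitely divisible vector with all exponential moments has $\mathrm Ee^{s^\top Z}=e^{\Psi(s)}$ for every $s\in\mathbb C^n$, where $\Psi$ is its Lévy–Khintchine exponent (Sato 1999, Theorem 25.17). This never vanishes. ∎

### A.5. Proof of Proposition 4.4

(a) The two markets have the same $Q$. The function $\varphi_G'\varphi_F$ of the second market is twice that of the first. Give them masses $2/3$ and $-1/3$ in (3). This shows $\rho(Q)\ge1/3$ for the class consisting of the two markets, and Theorem 3.1(a) applies. This argument uses only finite variances.

(b) A Bernoulli variable of mean $1/3$ has characteristic function

$$
\frac{1+e^{\mathrm it}/2}{1+1/2}=\exp\sum_{k\ge1}\frac{(-1)^{k+1}}{k2^k}\big(e^{\mathrm ikt}-1\big).
$$

Let $G$ be the centered law of $c$ times this variable. Let $F$ and $F'$ be the centered compound Poisson laws whose Lévy measures put mass $1/(k2^k)$ at $ck$, for even and odd $k$ respectively. Then $G*F=F'$. If $0<c<(\log2)/r$, both $F$ and $F'$ have the required exponential moment. Apply the argument of (a) to $(G,F')$ and $(G*G,F)$.

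(c) Convolution with $H$ changes no zeros, so both markets satisfy the hypotheses. The portfolio of an estimator proportional to $h+tz$ lies in the span of $\mathrm e$ and $y$ (Appendix B). It therefore has the form

$$
w=\mathrm e/p-c_p(y-\mathrm e)/p,
$$

where $c_p$ is a function of the data. The law of large numbers gives $\mu(\beta)\to1$ and $(y-\mathrm e)^\top\beta/p\to d^2$. By (2), vanishing bias requires $c_p\to1/d^2$ in probability. But $c_p$ has the same law in both markets, and their values of $d^2$ differ. ∎

### A.6. Proof of Theorem 4.5

(a) Let $A_p(s)=p^{-1}\sum_ie^{s^\top Y^i}$. For $a\in\mathbb R^n$, define

$$
L_p(a)=|a|+\frac1{\min_{|\zeta|=1}|A_p(\zeta a)|},\qquad v(a)_i=\frac1{2\pi\mathrm i}\oint_{|\zeta|=1}\frac{e^{\zeta a^\top Y^i}}{p\,A_p(\zeta a)}\,d\zeta .
$$

When $L_p(a)$ is finite, $v(a)$ is real and $\mathrm e^\top v(a)=0$. For $a_1,\dots,a_n\in\mathbb R^n$ and $\alpha\in\mathbb R^n$, put

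$$
w=\frac{\mathrm e}p-\sum_{k=1}^n\alpha_kv(a_k),\qquad J=p|\mathbf Y^\top w|^2+|\alpha|^2+\sum_{k=1}^nL_p(a_k).
$$

The function $J$ is continuous on the nonempty open set where all $L_p(a_k)$ are finite. The rule takes the first rational parameter, in a fixed enumeration, at which $J<\inf J+1$.

Let $M_\beta$ and $M_Z$ now denote the multivariate moment generating functions, and let $\mathbf Z$ have rows $Z^i$. Independence gives

$$
\mathrm EA_p(s)=M_\beta(\mathbf X^\top s)M_Z(s),\qquad\mathrm E[Z^ie^{s^\top Y^i}]=M_\beta(\mathbf X^\top s)\nabla M_Z(s).
$$

Fix $L$. By Lemma A.1, uniformly over $\{a:L_p(a)\le L\}$,

$$
\mathbf Z^\top v(a)=\frac1{2\pi\mathrm i}\oint_{|\zeta|=1}\frac{\nabla M_Z}{M_Z}(\zeta a)\,d\zeta+O_{\mathrm P}(p^{-1/2}).
$$

The integral vanishes because $M_Z$ has no zeros. The bound on $|v|$ in A.4 also applies. Hence

$$
\sup_{L_p(a)\le L}\big(|v(a)|+|\mathbf Z^\top v(a)|\big)=O_{\mathrm P}(p^{-1/2}). \tag{9}
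$$

We next show that $\inf J=O_{\mathrm P}(1)$. Call $x\in\mathbb R^q$ *regular* if $M_\beta(\zeta x)\neq0$ on $|\zeta|=1$. Since $\mathbf X$ has rank $q$, we may choose $a$ with $\mathbf X^\top a=x$. For regular $x$, Lemma A.1 gives $L_p(a)=O_{\mathrm P}(1)$ and, in probability,

$$
\mathbf B^\top v(a)\to\gamma(x)=\frac1{2\pi\mathrm i}\oint_{|\zeta|=1}\frac{\nabla M_\beta}{M_\beta}(\zeta x)\,d\zeta\in\mathbb R^q .
$$

The number $x^\top\gamma(x)$ counts the zeros of $M_\beta(\zeta x)$ in the unit disc.

The vectors $\gamma(x)$ span $\mathbb R^q$. Otherwise, some $x_0\ne0$ is orthogonal to all of them. The variable $x_0^\top\beta_i$ is bounded and nonconstant, so its moment generating function has a zero. A suitable positive multiple $x$ of $x_0$ is then regular and has $x^\top\gamma(x)\ge1$, a contradiction.

Choose $a_1,\dots,a_q$ whose limiting exposures form a basis. Set $a_k=0$ and $\alpha_k=0$ for $k>q$. With probability tending to one, the equation $\mathbf B^\top w=0$ has a solution $\alpha$, and this solution is $O_{\mathrm P}(1)$. For it, $\mathbf Y^\top w=\mathbf Z^\top w$. By (9) and $\mathbf Z^\top\mathrm e/p=O_{\mathrm P}(p^{-1/2})$, we get $\inf J=O_{\mathrm P}(1)$.

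The selected parameter therefore has $J=O_{\mathrm P}(1)$. The definition of $J$ and (9) show that $|\mathbf Y^\top w|$, $|\mathbf Z^\top w|$ and $|w|$ are all $O_{\mathrm P}(p^{-1/2})$. Finally,

$$
\mathbf X\mathbf B^\top w=\mathbf Y^\top w-\mathbf Z^\top w,
$$

and $\mathbf X$ is injective. This proves (a).

(b) Choose $x\ne0$ with $\mathbf Xx=0$. Replacing every $\beta_i$ by $\beta_i+x$ preserves both the hypotheses and the data. It changes $\mathbf B^\top w$ by $x$, so the exposure cannot vanish in both markets. ∎

## B. Auxiliary calculations

Let $\mathrm e^\top w=1$ and $g=g(w)$. The vectors $w$ and $\mathrm e-w/|w|^2$ are orthogonal. Therefore

$$
z-\langle g,z\rangle g=\frac w{\sqrt p\,|w|^2},\qquad1-\langle g,z\rangle^2=\frac1{p|w|^2}.
$$

This proves (2). Conversely, any unit vector $g\neq\pm z$ determines the fully invested portfolio proportional to $z-\langle g,z\rangle g$, and (2) holds for that portfolio.

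Now let the estimated covariance be $\hat\delta^2(\mathbf I+\lambda gg^\top)$. Its minimum variance portfolio is proportional to $z+\lambda(z-\langle g,z\rangle g)$. It thus equals

$$
(1-\epsilon)w+\epsilon\,\frac{\mathrm e}p,\qquad\epsilon=\Big(1+\frac\lambda{p|w|^2}\Big)^{-1}.
$$

If $\lambda\ge cp$ for a constant $c>0$, then $\epsilon\le|w|^2/c$. The upper bounds on $\mathrm V^2$ in Theorems 3.1 and 3.3 and Corollary 4.3 therefore hold for this optimized portfolio as well.
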